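\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Sim}{\mathcal{O}_{\text{Sim}}}
\newcommand{\Shan}{\mathcal{O}_{\text{Shan}}}

\title{\LARGE \bf
Short Proofs of Leader Placement Rules for Opinion Diversity
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the problem, posed by Mackin and Patterson, of placing one leader with opinion 1 against a given leader with opinion 0 so that the followers' French-DeGroot opinions have the largest Simpson or Shannon diversity. We give short proofs of all six of their theorems, after correcting node indices in three of them. With one opinion bin per follower, the theorems cover paths, cycles, and trees that have a single branch node and the 0-leader at a leaf. With two bins, they cover paths and cycles and give a sufficient condition for trees. The main step is a lower bound on the count of one bin, which handles every placement and both indices at once. It also allows the branch node to have any degree, rather than degree three.
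\end{abstract}

\section{Introduction}
In a connected social network where everyone averages the opinions of their neighbors, a single member who never yields will eventually convince all the others. A second such member, holding the opposite view, can restore a range of opinions. How wide that range is depends on where the two are located.

Mackin and Patterson \cite{MP} made this question precise. One \emph{leader} has opinion $0$, a second leader with opinion $1$ is to be placed, and the other $n_f$ nodes are \emph{followers}. The followers' limiting opinions are sorted into $R$ bins, and the placement is scored by the Simpson index \cite{Si} or the Shannon index \cite{Sh} of the bin counts. For $R=n_f$, they find that a node farthest from the 0-leader is optimal in a path. The same holds in a tree with one node of degree three and none of larger degree, if the 0-leader is a leaf. In a cycle, the neighbors of the 0-leader are optimal. For $R=2$, they give optimal placements in paths and cycles and a sufficient condition for optimality in trees.

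We give a simpler derivation of these results. Maximizing either index amounts to minimizing a sum of nonnegative costs, one per bin, and a bin with at most one follower costs nothing. In the paths and trees above, there is a number $h$ such that \emph{every} placement leaves at least $h$ followers with a common opinion. When $R=n_f$, the farthest node leaves exactly $h$ of them together and puts all other followers in bins of their own. It is therefore optimal, and no two placements need to be compared. For two bins, a pairing of opposite opinions replaces the case analyses.

Our Theorems 1--6 correspond to Theorems 1--6 of the arXiv version of \cite{MP}. The first three contain incorrect node indices as printed there, and we explain each correction after the proof.

\subsubsection*{Related Work}
The only earlier proofs that we know are those in \cite{MP}. For $R=n_f$, the path proof there moves the 1-leader one step at a time and computes the change in each index. The tree proof, which is the longest, finds the opinions through resistance distances and the inverse of a Laplacian block. It then compares four candidate nodes, again for each index separately. We need none of these computations, and our bound covers all candidates. We do retain from \cite{MP} the bin counts at the optimum, the empty-bin argument for cycles, and the balance criterion for two bins.

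The formula for the opinions in Lemma~\ref{op.lem} is the standard one for voltages in a resistor network \cite{DS}, and it appears in work on stubborn agents in trees \cite{ACFO,VFFO}. That both indices favor even counts is classical in the theory of majorization \cite{MOA}; see \cite{BBF} for a recent use in committee elections. We prove the few facts of this kind that we need.

Section~\ref{model.sec} sets up the model and turns both indices into costs. Section~\ref{results.sec} treats paths, cycles, and trees in turn. Section~\ref{example.sec} gives examples, and Section~\ref{concl.sec} concludes.

\section{System Model} \label{model.sec}
Let $G=(V,E)$ be a connected, undirected, unweighted graph with $n\geq 4$ nodes. Two distinct nodes $l_0$ and $l_1$ are held at opinions $0$ and $1$. Each of the $n_f=n-2$ followers $v$, with neighbor set $\mathcal N_v$, obeys
\[
\dot x_v=-\sum_{u\in\mathcal N_v}(x_v-x_u).
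\]
The follower block of the Laplacian has the quadratic form $\sum_{(u,v)\in E}(y_u-y_v)^2$, where $y$ is zero at the leaders. This form is positive definite because $G$ is connected. Hence the states converge to the unique solution $\hat x$ of
\begin{equation}
\begin{gathered}
\hat x_{l_0}=0,\qquad \hat x_{l_1}=1,\\
\sum_{u\in\mathcal N_v}(\hat x_v-\hat x_u)=0\quad\text{for every follower } v.
\end{gathered}
\label{eq.eq}
\end{equation}
We call $\hat x_v$ the \emph{opinion} of $v$.

\subsection{Diversity Performance Measures}
The bins are $b_i=[\frac{i-1}{R},\frac{i}{R})$ for $1\leq i<R$ and $b_R=[\frac{R-1}{R},1]$. Let $c_i$ be the number of followers whose opinion lies in $b_i$.

\begin{definition}[\cite{MP}]
With the convention $0\ln 0=0$, the \emph{Simpson} and \emph{Shannon Opinion Diversity Indices} are
\[
\Sim=1-\sum_{i=1}^R\frac{c_i(c_i-1)}{n_f(n_f-1)},\quad
\Shan=-\sum_{i=1}^R\frac{c_i}{n_f}\ln\frac{c_i}{n_f}.
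\]
\end{definition}

Define the \emph{cost} of a placement by
\[
C=\sum_{i=1}^R\varphi(c_i),
\]
where $\varphi(c)=c(c-1)$ for the Simpson index and $\varphi(c)=c\ln c$ for the Shannon index. Since the counts sum to $n_f$, we have, respectively,\footnote{The definition in \cite{MP} prints $c_i/R$ for the proportion $c_i/n_f$ that is used in its calculations. The printed version gives $\Shan=(n_f\ln R-C)/R$, which has the same maximizers.}
\begin{equation}
\Sim=1-\frac{C}{n_f(n_f-1)},\qquad \Shan=\ln n_f-\frac{C}{n_f}.
\label{cost.eq}
\end{equation}

In both cases $\varphi(0)=\varphi(1)=0<\varphi(2)<\varphi(3)<\cdots$. Keeping just one term of the sum therefore gives, for every integer $h\geq 0$,
\begin{equation}
C\geq\varphi(h)\quad\text{if some bin holds at least $h$ followers.}
\label{bound.eq}
\end{equation}
Equality holds if that bin has exactly $h$ followers and no other bin has more than one.

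For $R=2$, let $\Delta=c_2-c_1$. Both choices of $\varphi$ are strictly convex, so
\[
C=\varphi\Big(\frac{n_f+\Delta}{2}\Big)+\varphi\Big(\frac{n_f-\Delta}{2}\Big)
\]
is strictly increasing in $|\Delta|$. As $\Delta$ has the parity of $n_f$,
\begin{equation}
\text{any placement with } |\Delta|\leq 1 \text{ minimizes } C.
\label{bal.eq}
\end{equation}

\subsection{Problem Formulation}
Given $G$, $l_0$, and $R$, the two leader selection problems of \cite{MP} ask for a node $l_1\neq l_0$ that maximizes $\Sim$ or $\Shan$. We call $l_1$ \emph{optimal} if it solves both. By (\ref{cost.eq}), this means that it minimizes $C$ for both choices of $\varphi$. Every argument below applies to either choice.

\section{Analysis} \label{results.sec}
A \emph{route} is a path from $l_0$ to $l_1$, and its length is its number of edges. A tree has one route, and a cycle has two.

\subsection{Path Graphs}
Number the nodes $1,\ldots,n$ along the path. We begin with one bin per follower.

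\begin{theorem} \label{path.thm}
Let $G$ be a path, $l_0=k$, and $R=n_f$. An endpoint farthest from $k$ is optimal. In particular, $l_1=n$ is optimal if $k\leq n/2$, and $l_1=1$ is optimal otherwise.
\end{theorem}

The proof uses two lemmas, which also serve for cycles and trees.

\begin{lemma} \label{op.lem}
Let $G$ be a tree or a cycle. On a route of length $d$, the node $i$ steps from $l_0$ has opinion $i/d$. In a tree, each node off the route has the opinion of the nearest node on the route.
\end{lemma}
\begin{proof}
These values satisfy (\ref{eq.eq}). They are correct at the leaders. An edge on no route joins equal values and contributes $0$ to the sum. At a follower on a route, the two route edges contribute $1/d$ and $-1/d$.
\end{proof}

\begin{lemma} \label{bin.lem}
Let $R=n_f$. If $1\leq d\leq n_f$, the values $i/d$ with $0\leq i<d$ lie in distinct bins. If $d=n_f+1$, the same holds for $0<i<d$.
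\end{lemma}
\begin{proof}
For $0\leq i<d$, the value $i/d$ lies in bin number $\lfloor n_fi/d\rfloor+1$. If $d\leq n_f$, the numbers $n_fi/d$ are at least $1$ apart. If $d=n_f+1$ and $0<i<d$, then $n_fi/d=i-i/d$ has integer part $i-1$.
\end{proof}

We can now prove Theorem~\ref{path.thm}.

\begin{proof}
Let $h=\min(k-1,n-k)$. Wherever $l_1$ is placed, one side of $k$ contains no leader. That side has at least $h$ nodes, all with opinion $0$ by Lemma~\ref{op.lem}. Thus $C\geq\varphi(h)$ by (\ref{bound.eq}).

If $l_1$ is a farthest endpoint, the route has length $d=n_f+1-h$. Exactly $h$ followers have opinion $0$, and the others have opinions $1/d,\ldots,(d-1)/d$, one each. Lemma~\ref{bin.lem} gives $C=\varphi(h)$, by its first part if $h\geq1$ and by its second part if $h=0$.
\end{proof}

At $k=n/2$, the statement in \cite{MP} selects $l_1=1$. This leaves $n/2$ followers with opinion $0$ and costs at least $\varphi(n/2)>\varphi(n/2-1)$, so it is not optimal. Also, the optimum need not be unique. For $n=5$ and $k=2$, both $l_1=4$ and $l_1=5$ give $C=0$.

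We turn to two bins.

\begin{theorem} \label{path2.thm}
Let $G$ be a path, $l_0=k$, and $R=2$.
\begin{enumerate}
\item[(a)] If $2k\neq n+1$, then $l_1=n+1-k$ is optimal.
\item[(b)] If $n/2<k<n$, then $l_1=n-k$ is optimal.
\end{enumerate}
\end{theorem}

\begin{lemma} \label{pair.lem}
Let $G$ be a tree or a cycle, and let $R=2$. The followers on a route of length $d$ contribute a total of $1$ to $\Delta$ if $d$ is even, and $0$ if $d$ is odd.
\end{lemma}
\begin{proof}
Pair the opinion $i/d$ with $(d-i)/d$. The two lie in opposite bins unless $i=d/2$, and the value $1/2$ lies in $b_2$.
\end{proof}

Theorem~\ref{path2.thm} follows.

\begin{proof}
The followers beyond $l_0$ have opinion $0$, and those beyond $l_1$ have opinion $1$. In (a), these two groups have equal size, so $\Delta\in\{0,1\}$ by Lemma~\ref{pair.lem}. In (b), their sizes are $n-k$ and $n-k-1$, so $\Delta\in\{-1,0\}$. Now apply (\ref{bal.eq}).
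\end{proof}

The statement in \cite{MP} uses (a) for $k<n/2$ and the node $n-k$ for all $k\geq n/2$. For $k=n/2$ and $k=n$, the latter is $l_0$ itself or does not exist. Part (a) covers both cases.

\subsection{Cycle Graphs}
Number the nodes $1,\ldots,n$ around the cycle, with $l_0=1$. If $l_1=j$, the routes have lengths $j-1$ and $n-j+1$.

\begin{theorem} \label{cycle.thm}
Let $G$ be a cycle, $l_0=1$, and $R=n_f$. For either index, the maximizers are exactly $l_1=2$ and $l_1=n$.
\end{theorem}
\begin{proof}
For these two nodes, all followers lie on a route of length $n_f+1$, so $C=0$ by Lemmas~\ref{op.lem} and~\ref{bin.lem}. For any other node, both routes have length at most $n_f$, so each follower has opinion at least $1/n_f$. Then $b_1$ is empty, some bin holds at least two followers, and $C\geq\varphi(2)>0$.
\end{proof}

The second neighbor of $l_0$ is printed as $n-1$ in \cite{MP}. The text there makes clear that the neighbor $n$ is meant.

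\begin{theorem} \label{cycle2.thm}
Let $G$ be a cycle, $l_0=1$, and $R=2$. If $n_f$ is odd, every $l_1\neq l_0$ is optimal. If $n_f$ is even, $l_1=j$ is optimal exactly when $j$ is even.
\end{theorem}
\begin{proof}
By Lemma~\ref{pair.lem}, $\Delta$ is the number of even integers among $j-1$ and $n-j+1$. If $n$ is odd, then $\Delta=1$. If $n$ is even, then $\Delta=0$ for even $j$ and $\Delta=2$ for odd $j$. The claim follows because $C$ is strictly increasing in $|\Delta|$.
\end{proof}

\subsection{Tree Graphs}
The next theorem is stated in \cite{MP} for a branch node of degree three. Our proof works for any degree.

\begin{theorem} \label{tree.thm}
Let $G$ be a tree with exactly one node $t$ of degree at least three. Let $l_0$ be a leaf, and let $R=n_f$. Then every node $z$ farthest from $l_0$ is optimal.
\end{theorem}
\begin{proof}
Call the components of $G-t$ \emph{legs}. Let $B$ consist of $t$ and all legs that do not contain $l_0$. The node $z$ is the far end of a longest leg in $B$. Let this leg have $p\geq1$ nodes, and set $h=|B|-p$.

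Take any $l_1$. If it lies in a leg of $B$, delete that leg from $B$. If it equals $t$, delete $t$. Otherwise delete nothing. At least $h$ nodes remain, all of them followers. They have the same nearest node on the route, namely $t$ if $l_1\in B$ and $l_1$ if not. By Lemma~\ref{op.lem} they share an opinion, so $C\geq\varphi(h)$ by (\ref{bound.eq}).

Now take $l_1=z$. The route misses a leg, so its length $d$ is at most $n-2=n_f$. By Lemma~\ref{op.lem}, the followers' opinions are $1/d,\ldots,(d-1)/d$. The opinion of $t$ is held by the $h$ nodes of $B$ outside the leg of $z$, and each other opinion is held by one follower. By Lemma~\ref{bin.lem}, $C=\varphi(h)$.
\end{proof}

The appendix of \cite{MP} notes that the neighbor of $z$ is also optimal, and the same count shows this. For that placement $d<n_f$, so the opinions $1/d,\ldots,(d-1)/d,1$ are more than a bin width apart. Again the opinion of $t$ is held by $h$ followers and each other opinion by one.

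By (\ref{cost.eq}), the optimal values in Theorems~\ref{path.thm} and~\ref{tree.thm} are
\[
\Sim=1-\frac{h(h-1)}{n_f(n_f-1)},\qquad \Shan=\ln n_f-\frac{h\ln h}{n_f},
\]
with $h$ as in the respective proof.

It remains to treat two bins in an arbitrary tree. Let $P_1$ be the set of followers whose path to $l_1$ passes through $l_0$. Let $P_3$ be the set of those whose path to $l_0$ passes through $l_1$, and let $P_2$ contain the remaining followers.

\begin{theorem} \label{tree2.thm}
Let $G$ be a tree and $R=2$. Suppose that $l_1$ is placed so that $|P_1|=|P_3|$ and $P_2$ is split evenly, meaning that its counts in the two bins differ by at most one. Then $l_1$ is optimal.
\end{theorem}
\begin{proof}
By Lemma~\ref{op.lem}, the nodes of $P_1$ have opinion $0$ and those of $P_3$ have opinion $1$. Their contributions to $\Delta$ cancel, so $|\Delta|\leq1$ and (\ref{bal.eq}) applies.
\end{proof}

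\section{Numerical Examples} \label{example.sec}
The tree in Fig.~\ref{tree.fig} has $l_0=1$, $t=3$, and $h=3$. Table~\ref{div.table} lists every placement for $R=n_f=6$. Each row has a bin with at least three followers, as the proof of Theorem~\ref{tree.thm} requires. The bound is attained by the farthest node, $6$, and by its neighbor.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.9, every node/.style={circle,draw}]
\node[fill=black!15] (1) at (0,0) {$1$};
\node (2) at (1,0) {$2$};
\node (3) at (2,0) {$3$};
\node (4) at (3,0) {$4$};
\node (5) at (4,0) {$5$};
\node (6) at (5,0) {$6$};
\node (7) at (3,-1) {$7$};
\node (8) at (4,-1) {$8$};
\foreach \a/\b in {1/2,2/3,3/4,4/5,5/6,3/7,7/8} \draw (\a)--(\b);
\end{tikzpicture}
\caption{A tree with one branch node. The 0-leader is shaded.}
\label{tree.fig}
\end{figure}

\begin{table}[t]
\caption{All placements in Fig.~\ref{tree.fig}, with $R=6$.}
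\label{div.table}
\centering
\begin{tabular}{|c|l|c|c|}
\hline
$l_1$ & Nonzero bin counts & $\Sim$ & $\Shan$\\ \hline\hline
2 & 6 & 0 & 0\\ \hline
3 & 5, 1 & 0.333 & 0.451\\ \hline
4 & 3, 2, 1 & 0.733 & 1.011\\ \hline
5, 6 & 3, 1, 1, 1 & 0.800 & 1.242\\ \hline
7, 8 & 4, 1, 1 & 0.600 & 0.868\\ \hline
\end{tabular}
\end{table}

The 11-node example of \cite{MP} shows why Theorem~\ref{tree.thm} allows only one branch node. That tree has two, and $R=9$. The farthest leaf gives the counts $6,1,1,1$, while a nearer leaf gives $5,3,1$. The Simpson costs are $30$ and $26$, so the farthest leaf is not optimal.

\section{Conclusion} \label{concl.sec}
We have given short proofs of the six placement theorems of \cite{MP}, with three corrections of node indices, and have removed the degree-three restriction from the tree theorem for $R=n_f$. That theorem and its counterpart for paths hold for the same reason: a group of a certain size must always agree, and the farthest node separates everyone else. In trees with several branch nodes, an optimal placement may leave several crowded bins, and the bound from a single bin need no longer be tight.

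\end{document}
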